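# The Query Complexity of $k$-Submodular Cover with Unit Gains and a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-submodular cover problem with a matroid constraint asks for a cheapest labelling of an independent set whose utility reaches a threshold $T$. Known bicriteria algorithms guarantee at most half of $T$. We study integer-valued utilities, monotone or not, to which each element contributes at most one unit. This class contains both weighted matroid intersection and matroid parity. We give a deterministic algorithm that reaches $(1-\epsilon)T$ at no more than the optimal cost. On $n$ elements it makes $k^{1/\epsilon}n^{O(1)}$ queries for monotone utilities and $k^{2/\epsilon}n^{O(1)}$ queries in general. The first exponent is optimal for every $k\ge2$, and the second is optimal for $k=2$. As a consequence, general matroid parity can be solved within additive error $\epsilon n$ in time $2^{1/\epsilon}n^{O(1)}$.

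**Keywords:** $k$-submodular cover problem; matroid constraint; bicriteria algorithm; query complexity; matroid parity.

## 1. Introduction

A $k$-submodular function measures the utility of selecting elements and giving each of them one of $k$ labels. A typical application is sensor placement, where a label is an operating mode. Li, Du, Liu, Zhou and Li [13] introduced the covering version with a matroid constraint, called $k$SC-M. Given such a function $g$ on an $n$-element set $V$, positive costs $c$, a threshold $T$ and a matroid $(V,\mathcal I)$, the problem is

$$\min\ c(\mathbf x)=\sum_{e\in\operatorname{supp}(\mathbf x)}c(e)\qquad\text{s.t.}\qquad g(\mathbf x)\ge T,\qquad \operatorname{supp}(\mathbf x)\in\mathcal I .$$

We consider the following utilities.

**Definition 1 (Unit gains).** A $k$-submodular function has *unit gains* if it is integer-valued, vanishes on the empty assignment, and has value at most $1$ on every single labelled element.

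For example, each mode of a sensor may measure one linear functional, with $g$ the dimension spanned by the measurements. Matroid parity gives non-monotone examples (Section 4).

**Related work.** Wolsey [22] showed that the greedy algorithm for integer-valued monotone submodular cover has ratio $1+\frac12+\dots+\frac1d$, where $d$ is the largest singleton value. It is therefore exact for $d=1$. Adding a matroid constraint turns this case into weighted matroid intersection, which is still solvable in polynomial time [6, 18].

For $k\ge2$, the algorithm of [13] guarantees utility $\alpha(1-\epsilon)T$ for monotone $g$. Here $\alpha\le1/2$ depends on the spread of the costs. For maximization under a matroid constraint, the known ratios are $1/2$ in the monotone case [17] and $0.48$ in the non-monotone case [20]. Even without constraints, beating $k/(2k-1)$ for general monotone functions takes exponentially many queries [5, 10].

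Two kinds of unit-gain functions are classical. The first consists of restrictions of a matroid rank function on $V\times[k]$. These fall under the theory of Rado and Perfect [15, 16], and Bérczi et al. [1] maximize them using only queries to valid assignments. The second consists of rank functions of multimatroids [3, 9], in which every unassigned element has a label of gain $1$. A general unit-gain function is of neither kind.

Matroid parity needs exponentially many oracle queries [11, 14]. Lee, Sviridenko and Vondrák [12] gave an approximation scheme by local search (see also [19]). The exponent of $n$ in its running time grows with the accuracy.

This raises our question: *how much of the exact solvability of Wolsey's case $d=1$ survives when the elements must also be labelled?*

**Our contributions.** Allow the utility to fall short of $T$ by an integer $\delta$, where $0\le\delta<T$, and put

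$$\ell=\Big\lfloor \frac{T}{\delta+1}\Big\rfloor .$$

First, we reach utility $T-\delta$ at no more than the optimal cost, for arbitrary costs and an arbitrary matroid. This takes $k^{\ell}n^{O(1)}$ queries if $g$ is monotone and $k^{2\ell}n^{O(1)}$ queries in general (Theorem 2). The degree of the polynomial is an absolute constant.

Second, we prove lower bounds that hold for randomized algorithms and for every cost ratio (Theorem 3). They show that the monotone bound is optimal up to polynomial factors for all $k$, $T$ and $\delta$. They also show that the factor $2$ in the exponent is necessary for non-monotone bisubmodular functions.

Third, we approximate general matroid parity within additive error $\epsilon n$ in time $2^{1/\epsilon}n^{O(1)}$ (Corollary 2). The dependence on $\epsilon$ is optimal.

The main tool is a rigidity property (Lemma 2). If no element is indispensable to an optimal labelling of a set, then all optimal labellings of that set are interchangeable. This confines exhaustive search to polynomially many sets of size at most $\ell$ or $2\ell$.

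**Organization.** Section 2 develops the structure of unit-gain functions. Section 3 presents the algorithm and its analysis. Section 4 treats unit-cost instances, giving the lower bounds and the application to matroid parity. Section 5 lists open questions.

## 2. Preliminaries

Throughout, $k\ge2$. A *$k$-set* $\mathbf x\in(k+1)^V$ is a set of pairs $(e,i)\in V\times[k]$ with at most one pair at each element. Its size is $|\mathbf x|$, and its restriction to $U\subseteq V$ is $\mathbf x[U]$. We say that $\mathbf x$ is *on* $U$ if $\operatorname{supp}(\mathbf x)\subseteq U$, and that it *misses* $e$ if $e\notin\operatorname{supp}(\mathbf x)$. In the latter case, the *gain* of $(e,i)$ at $\mathbf x$ is
$$\Delta_{(e,i)}g(\mathbf x)=g(\mathbf x+(e,i))-g(\mathbf x).$$

**Theorem 1** ([21]). *A function $g$ is $k$-submodular if and only if it has the following two properties.*

- *Orthant submodularity: $\Delta_{(e,i)}g(\mathbf x)\ge\Delta_{(e,i)}g(\mathbf y)$ whenever $\mathbf x\subseteq\mathbf y$ and $\mathbf y$ misses $e$.*
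- *Pairwise monotonicity: $\Delta_{(e,i)}g(\mathbf x)+\Delta_{(e,j)}g(\mathbf x)\ge0$ for $i\ne j$.*

**Oracles and approximation.** We have a value oracle for $g$ and an independence oracle for $\mathcal I$. Costs are rational, $T$ is a positive integer, and the instance is feasible with optimal cost $\mathrm{opt}$. A $(\beta_1,\beta_2)$-bicriteria algorithm returns $\mathbf s$ with $\operatorname{supp}(\mathbf s)\in\mathcal I$, $c(\mathbf s)\le\beta_1\mathrm{opt}$ and $g(\mathbf s)\ge\beta_2T$.

**Unit gains.** From now on $g$ has unit gains. It need not be nonnegative. Call $\mathbf x$ *irredundant* if $g(\mathbf x)=|\mathbf x|$. An element missed by $\mathbf x$ is *dead* at $\mathbf x$ if none of its labels has positive gain there. Theorem 1 gives the following facts.

- **(P1)** All gains lie in $\{-1,0,1\}$. If one label of $e$ has gain $-1$, all its other labels have gain $1$. Hence a $k$-set extends to any larger support without loss of value.
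- **(P2)** Subsets of irredundant $k$-sets are irredundant. Every $\mathbf x$ has an irredundant subset of value at least $g(\mathbf x)$, obtained by deleting pairs as long as the value does not fall.
- **(P3)** If $e$ is dead at $\mathbf x$, all its labels have gain $0$ at every $\mathbf y\supseteq\mathbf x$ that misses $e$.
- **(P4)** Let $\mathbf z$ be irredundant and let the pair $p$ have gain $0$ at $\mathbf z$. Then $\mathbf z+p$ has a unique minimal subset $C(\mathbf z,p)$ that is not irredundant. Deleting any pair of $C(\mathbf z,p)$ from $\mathbf z+p$ leaves an irredundant $k$-set.
- **(P5)** For every $k$-set $\mathbf v$, the function $g_{\mathbf v}(\mathbf x)=g(\mathbf v\cup\mathbf x)-g(\mathbf v)$ has unit gains on $V\setminus\operatorname{supp}(\mathbf v)$.

For (P4), observe that $|\mathbf x|-g(\mathbf x)$ is nondecreasing, supermodular and $\{0,1\}$-valued on the subsets of $\mathbf z+p$. So the subsets on which it equals $1$ are closed under intersection.

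**Lemma 1.** *Let $\mathbf x,\mathbf y$ be irredundant with supports $X,Y$ and $|X|<|Y|$. In polynomial time one can find an irredundant $\mathbf z$ with support $X+b$ for some $b\in Y\setminus X$. If all elements of $X\setminus Y$ are dead at $\mathbf y$, then $\mathbf z\subseteq\mathbf x\cup\mathbf y$.*

*Proof.* Extend $\mathbf y$ to a $k$-set $\mathbf u$ with support $X\cup Y$, one element at a time. Use the label from $\mathbf x$ unless it lowers the value, and otherwise use any other label. By (P1), $g(\mathbf u)>|X|$. Now, as long as possible, reset a label of $\mathbf u$ on $X$ that differs from its label in $\mathbf x$, subject to keeping $g(\mathbf u)>|X|$.

Suppose the final $\mathbf u$ disagrees with $\mathbf x$ at $e\in X$. At $\mathbf u-e$, the label from $\mathbf u$ has a strictly larger gain than the label from $\mathbf x$. The two gains have a nonnegative sum, so the larger one is $1$. By orthant submodularity it is $1$ at every subset of $\mathbf u-e$.

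Thus $\mathbf u[X]$ arises from a subset of $\mathbf x$ by adding pairs of gain $1$, and it is irredundant. Since $g(\mathbf u)>g(\mathbf u[X])$, some remaining pair of $\mathbf u$ has gain $1$ at $\mathbf u[X]$. Add this pair to obtain $\mathbf z$. Under the last hypothesis of the lemma, (P3) shows that only labels from $\mathbf x$ and $\mathbf y$ were used. ∎

**The support matroid.** By (P2) and Lemma 1, the supports of irredundant $k$-sets form a matroid $\mathcal N$. Its rank function is
$$\rho(U)=\max\{g(\mathbf x):\mathbf x\text{ is on }U\}.$$
A $k$-set attaining this maximum is *optimal on $U$*. The existence of $\mathcal N$ extends the Rado–Perfect theorem, and for $k=2$ it is closely related to the sum theorem for jump systems [4]. The difficulty is that computing $\rho$ takes exponentially many queries.

We use Lemma 1 in two ways.

- To **complete** $\mathbf x$ from $\mathbf y$, apply the lemma until the size is $|\mathbf y|$. Its last assertion remains valid for the result.
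- Suppose $\mathbf x,\mathbf y$ are irredundant, $|\mathbf y[H]|>|\mathbf x[H]|$, and $\mathbf x$ is not on $H$. To **transfer** $\mathbf x$ into $H$, apply the lemma to $\mathbf x[H]$ and $\mathbf y[H]$, and then complete from $\mathbf x$. The result has support $\operatorname{supp}(\mathbf x)-a+b$, with $a\notin H$ and $b\in H$. If $b$ is dead at $\mathbf x$, no label outside $H$ changes.

**Lemma 2 (Rigidity).** *Suppose every element of $X$ is missed by some $k$-set that is optimal on $X$. Let $\mathbf v$ be on $V\setminus X$. Then $\phi(\mathbf z)=g(\mathbf z\cup\mathbf v)$ has the same value for all $\mathbf z$ that are optimal on $X$.*

*Proof.* The elements of $X$ missed by an optimal $\mathbf z$ are dead at $\mathbf z$. By (P3), $\phi(\mathbf z)=\phi(\mathbf z')$ whenever $\mathbf z\subseteq\mathbf z'$ are both optimal. By (P2), it therefore suffices to consider the family $\mathcal B$ of irredundant optimal $k$-sets on $X$.

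Let $\mathbf z\in\mathcal B$, let $p$ be a pair at an element of $X$ missed by $\mathbf z$, and let $p'\in C(\mathbf z,p)$. The *exchange* $\mathbf z+p-p'$ belongs to $\mathcal B$. It has the same value of $\phi$ as $\mathbf z$, since both are contained in the optimal $k$-set $\mathbf z+p$.

Suppose $\phi$ is not constant on $\mathcal B$. Call a couple $\mathbf z_1,\mathbf z_2\in\mathcal B$ *critical* if $\phi(\mathbf z_1)\ne\phi(\mathbf z_2)$ and, subject to this, $|\mathbf z_1\cap\mathbf z_2|$ is maximum.

A critical couple has a common support. Otherwise, take $p\in\mathbf z_2$ at an element missed by $\mathbf z_1$. As $\mathbf z_2$ is irredundant, there is $p'\in C(\mathbf z_1,p)\setminus\mathbf z_2$, and this exchange enlarges the intersection.

Hence some critical couple gives different labels to an element $e$. Fix $\mathbf w\in\mathcal B$ missing $e$. Among the critical couples that disagree at $e$, choose one maximizing $|\mathbf z_1\cap\mathbf z_2\cap\mathbf w|$. Since $\mathbf w$ misses $e$ and has the same size as $\mathbf z_1$, it contains a pair $p$ at an element outside the common support.

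**Case 1.** $C(\mathbf z_1,p)=C(\mathbf z_2,p)$. This set contains a pair $p'\notin\mathbf w$, and $p'\in\mathbf z_1\cap\mathbf z_2$. Exchange $p'$ for $p$ in both $k$-sets. The new couple is critical, still disagrees at $e$, and has a larger triple intersection with $\mathbf w$. This is a contradiction.

**Case 2.** $C(\mathbf z_1,p)\ne C(\mathbf z_2,p)$. By the uniqueness in (P4), there are $p_1\in C(\mathbf z_1,p)\setminus(\mathbf z_2+p)$ and $p_2\in C(\mathbf z_2,p)\setminus(\mathbf z_1+p)$. The exchanges $\mathbf z_1+p-p_1$ and $\mathbf z_2+p-p_2$ have a larger intersection than $\mathbf z_1$ and $\mathbf z_2$. This is again a contradiction. ∎

**Lemma 3.** *Let $\mathbf z$ be optimal on $W$, let $f\notin W$, and let $B\subseteq W$. Suppose every element of $W\setminus B$ is missed by some $k$-set that is optimal on $W$. If $\rho(W+f)>\rho(W)$, then*
$$g(\mathbf z[W\setminus B]\cup\mathbf h)>\rho(W)$$
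*for some $\mathbf h$ with support $B+f$.*

*Proof.* Let $\mathbf y$ be optimal on $W+f$. Then $\mathbf y[W]$ is optimal on $W$. Let $K$ be the set of coloops of $\mathcal N|W$, so that $K\subseteq B$, and put $X=W\setminus K$. The matroid $\mathcal N|X$ has rank $\rho(W)-|K|$ and has no coloops.

Since gains are at most $1$, both $\mathbf z[X]$ and $\mathbf y[X]$ are optimal on $X$. Lemma 2 gives
$$g(\mathbf z[X]\cup\mathbf y[K+f])=g(\mathbf y)>\rho(W).$$
Use (P1) to label the elements of $B$ that are still missed. ∎

## 3. $k$-Submodular Cover with Unit Gains

### 3.1. The release algorithm and its complexity analysis

The basic task is to decide whether a given irredundant $k$-set $\mathbf x_0$ on $U$ is optimal on $U$. Put $r=|\mathbf x_0|$. A *state* is an irredundant $k$-set of size $r$ on $U$.

Let $Y\subseteq U$ and let $D\ge2$ be an integer. A *$(Y,D)$-supplier* is a routine that, given any nonempty $F\subseteq U\setminus Y$, returns a state missing more than $|F|/D$ elements of $F$.

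**Splits.** Put $M=n^2+1$. We keep a list $\mathcal Z$ of $DM$ states, and write $\mu(e)$ for the number of members missing $e$. Some integer $\theta$ with $M+1\le\theta\le M+n+1$ is not a value of $\mu$. The corresponding *split* is
$$F=\{e\in U\setminus Y:\mu(e)<\theta\},\qquad H=U\setminus F .$$
A similar gap is used in push–relabel methods [7]. Splits have two properties.

- **(S1)** Some member misses at most $|F|/D$ elements of $F$. Indeed, the average number missed is at most $|F|(M+n)/(DM)<(|F|+1)/D$.
- **(S2)** Suppose we repeatedly take a split and transfer a member into $H$. This can happen only $(nD)^{O(1)}$ times, and every $e\notin Y$ with $\mu(e)>M$ keeps this property.

To see (S2), note that a transfer lowers $\mu(b)$ by one for some $b\in H$, and raises $\mu(a)$ by one for some $a\in F$. If $b\in Y$, then $\sum_{e\in Y}\mu(e)$ falls. Otherwise that sum is unchanged and $\mu(a)<\theta<\mu(b)$. In that case $\sum_e\mu(e)^2$ falls, and the new value of $\mu(b)$ is at least $\theta>M$.

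The algorithm fixes a reference labelling $\mathbf u$ of $U$ and releases elements from it one at a time. The released elements form a set $W$. A *$W$-state* is a state $\mathbf x$ with $\mathbf x[U\setminus W]\subseteq\mathbf u$.

The algorithm stops with *success* as soon as it sees a $k$-set on $U$ of value greater than $r$. It evaluates all gains on $U$ at every state it obtains. So, while it runs, every element of $U$ missed by such a state is dead at that state.

---

**Algorithm 1** Release

**Require:** $g$, $U$, a state $\mathbf x_0$, and a $(Y,D)$-supplier.

**Ensure:** A $k$-set on $U$ of value greater than $r$, or "none found".

1. Extend $\mathbf x_0$ to $\mathbf u$ with support $U$. Set $W\leftarrow Y$, and let $\mathcal Z$ consist of $DM$ copies of $\mathbf x_0$.
2. Evaluate $g(\mathbf u[U\setminus Y]\cup\mathbf h)$ for all $\mathbf h$ with support $Y$.
3. **While** $W\ne U$, perform Steps 4–8. Afterwards return "none found".
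4. **While** $\mu(e)\le M$ for all $e\in U\setminus W$: take a split $(F,H)$ and a member as in (S1), and transfer it into $H$ using the supplier's state for $F$.
5. Choose $f\in U\setminus W$ with $\mu(f)>M$, and a member $\mathbf z$ missing $f$. Set $S\leftarrow W\setminus Y$ and $\mathbf v\leftarrow\mathbf u[U\setminus(W+f)]$.
6. **While** $|S|\ge D-1$: find and store a $W$-state missing $f$ and some $e\in S$, and set $S\leftarrow S-e$.
7. Put $B=Y\cup S$. Evaluate $g(\mathbf v\cup\mathbf z[W\setminus B]\cup\mathbf h)$ for all $\mathbf h$ with support $B+f$.
8. Set $W\leftarrow W+f$.

---

**Lemma 4.** *Algorithm 1 is well defined. It takes $k^{|Y|+D-1}(nD)^{O(1)}$ steps and makes $(nD)^{O(1)}$ supplier calls. Throughout, all members of $\mathcal Z$ are $W$-states, and $\mu(e)>M$ for all $e\in W\setminus Y$.*

*Proof.* The invariants hold after Step 1. In Step 4, the set $F$ contains $U\setminus W$, so $F\ne\emptyset$ and $H\subseteq W$. The supplier's state misses more elements of $F$ than the chosen member does. It therefore has more elements in $H$, and the transfer is possible. Labels change only in $H$, so the result is a $W$-state. By (S2), the loop ends quickly and preserves the condition on $\mu$.

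For Step 6 we use an operation that we call **clearing $f$**. Suppose a $W$-state $\mathbf x$ misses $q$ elements of a set $A$ containing $f$. If $\mathbf x$ misses $f$, keep it. Otherwise complete $\mathbf x-f$ from $\mathbf z$. This adds one element other than $f$, and uses only labels from $\mathbf x$ and $\mathbf z$. In both cases we obtain a $W$-state that misses $f$ and at least $q-1$ other elements of $A$.

If $|S|\ge D-1$, then $\sum_{e\in S+f}\mu(e)>DM$. Some member therefore misses two elements of $S+f$, and clearing $f$ gives the state required in Step 6.

In Step 7 we have $|B+f|\le|Y|+D-1$, which gives the time bound. Step 8 preserves the invariants because $\mu(f)>M$. ∎

### 3.2. Proof of the main result

We first establish when the answer "none found" can be trusted.

**Lemma 5.** *Suppose that Algorithm 1 returns "none found" and that, at every execution of Step 7,*
$$g(\mathbf v\cup\mathbf y)\le r\quad\text{for all }\mathbf y\text{ on }W. \tag{1}$$
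*Then $\rho(U)=r$. Condition (1) holds automatically if $g$ is monotone, or if $\rho(U)\le r+1$.*

*Proof.* We show by induction that
$$g(\mathbf u[U\setminus W]\cup\mathbf y)\le r\quad\text{for all }\mathbf y\text{ on }W. \tag{2}$$
For $W=U$ this is the assertion. For $W=Y$ it follows from Step 2 and (P1).

Assume (2) at the start of an iteration. If (1) fails for some $\mathbf y$, then the reference label of $f$ has gain $-1$ at $\mathbf v\cup\mathbf y$. This is impossible for monotone $g$. By (P1), it also implies that another label of $f$ gives value at least $r+2$. This proves the last sentence of the lemma.

Now assume (1), and let $\mathbf x$ be a $W$-state missing $f$ that the algorithm has obtained. The $k$-set $\mathbf v\cup\mathbf x[W]$ arises from $\mathbf x$ by labelling dead elements. Hence
$$g(\mathbf v\cup\mathbf x[W])=r. \tag{3}$$
By (1), $\mathbf x[W]$ is optimal on $W$ for $g_{\mathbf v}$. This applies to $\mathbf z$ and to the states stored in Step 6, and every element of $W\setminus B$ is missed by a stored state.

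Apply Lemma 3 to $g_{\mathbf v}$. If (2) failed for $W+f$, Step 7 would succeed. ∎

Fix an integer $\ell$ with $1\le\ell\le n$. Put $\kappa=k^{\ell}$ if $g$ is monotone, and $\kappa=k^{2\ell}$ otherwise.

**Lemma 6.** *Given a state and an $(\emptyset,\ell+1)$-supplier, one can either find an irredundant $k$-set on $U$ of size greater than $r$, or certify that $\rho(U)=r$. This takes $\kappa n^{O(1)}$ steps and $n^{O(1)}$ supplier calls.*

*Proof.* Run Algorithm 1 with $Y=\emptyset$ and $D=\ell+1$. On success, apply (P2). We distinguish two cases.

**Case 1.** $g$ is monotone. The claim follows from Lemmas 4 and 5.

**Case 2.** $g$ is arbitrary. Before each execution of Step 7, we verify (1) by an inner call of Algorithm 1. The inner call has the following data:
$$\text{function } g_{\mathbf v},\qquad \text{ground set } W,\qquad r'=r-g(\mathbf v),\qquad Y'=S,\qquad D'=2\ell+1-|S| .$$

By (2) and (P1), the maximum of $g_{\mathbf v}$ on $W$ is at most $r'+1$. So Lemma 5 applies to the inner call with no further checks. If the inner call succeeds, we have a $k$-set of $g$-value greater than $r$. Otherwise (1) holds. Since $|Y'|+D'-1=2\ell$, the call takes $k^{2\ell}n^{O(1)}$ steps.

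It remains to provide an initial state and a supplier for the inner call. Let $\mathbf x$ be a $W$-state missing $f$. Equation (3) does not depend on (1). Together with (P2), it gives a subset of $\mathbf x[W]$ that is irredundant for $g_{\mathbf v}$ and has size at least $r'$. This subset is either a success or an inner state missing every element of $W$ that $\mathbf x$ misses. Taking $\mathbf x=\mathbf z$ gives the initial state.

Now let $\emptyset\ne F\subseteq W\setminus S$. Every element of $W+f$ is missed by more than $M$ of the $(\ell+1)M$ members of the outer list. Hence some member misses
$$q>\frac{|F|+|S|+1}{\ell+1}$$
elements of $(F\cup S)+f$. Clear $f$ in this member.

If the result misses an element of $S$, store it, remove that element from $S$, and restart the inner call. Since $|S|\le\ell-1$, there are fewer than $\ell$ restarts.

Otherwise the result misses at least $q-1$ elements of $F$. We also hold a stored state that misses $f$ and an element of $F$. The better of these two states misses $q'\ge\max\{1,q-1\}$ elements of $F$. Therefore
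$$|F|<(\ell+1)(q'+1)-|S|-1=(\ell+1)q'+\ell-|S|\le D'q',$$
as a $(Y',D')$-supplier requires.

There are $n^{O(1)}$ inner calls in total, and Lemma 5 completes the proof. ∎

We next remove the need for a supplier. Define the nondecreasing function
$$\psi(j)=j-\Big\lfloor\frac{j}{\ell+1}\Big\rfloor .$$

**Lemma 7.** *For every $U\subseteq V$, one can find an irredundant $k$-set on $U$ of size at least $\psi(\rho(U))$ in $\kappa n^{O(1)}$ steps.*

*Proof.* Take $Y=\emptyset$ and $D=\ell+1$. Keep a list of $DM$ states, starting with $r=0$.

In each round, take a split $(F,H)$ and a member $\mathbf x$ with the fewest elements in $H$. If another member has more elements in $H$, let $\mathbf y$ be its restriction to $H$.

Otherwise the restrictions of the members to $H$ all have the same size. Each element of $H$ is missed by more than $M$ of them. By averaging, they provide an $(\emptyset,D)$-supplier on $H$. Lemma 6 then either gives an irredundant $\mathbf y$ on $H$ with $|\mathbf y|>|\mathbf x[H]|$, or certifies that $\rho(H)=|\mathbf x[H]|$.

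Suppose we have $\mathbf y$. If $\mathbf x$ is on $H$, then $|\mathbf y|>r$, and we restart with $DM$ copies of $\mathbf y$. Otherwise we transfer $\mathbf x$ into $H$. By (S2), after $n^{O(1)}$ rounds we obtain the certificate $\rho(H)=|\mathbf x[H]|$.

At that point all members miss the same number $q$ of elements of $F$. By (S1),
$$(\ell+1)q\le|F|=|\mathbf x[F]|+q\le r+q,$$
so $\ell q\le r$. Moreover $\rho(U)\le\rho(H)+|F|=r+q$. Thus the integer $d=\rho(U)-r$ satisfies $(\ell+1)d\le r+d=\rho(U)$. This says that $r\ge\psi(\rho(U))$. ∎

We now bring in the costs and the matroid $\mathcal I$. By (P2), some optimal solution is irredundant and has size exactly $T$. Let $O$ be its support, and put $t=\psi(T)$. A *candidate* is an irredundant $k$-set of size $t$ whose support belongs to $\mathcal I$.

The next proof follows the cycle-cancelling and weight-splitting arguments for matroid intersection [6], [18, Section 41.3]. The difference is that the exchanges of $\mathcal N$ are learned only when needed.

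**Lemma 8.** *Given a candidate $\mathbf s$ and $\eta>0$, one can in $\kappa n^{O(1)}$ steps either find a candidate of cost at most $c(\mathbf s)-\eta$, or certify that $c(\mathbf s)\le\mathrm{opt}+t\eta$.*

*Proof.* Let $I=\operatorname{supp}(\mathbf s)$. Put $\tilde c=c$ on $I$ and $\tilde c=c+\eta$ outside $I$. For $a\in I$ and $b\notin I$, define arcs of two kinds.

- There is an arc $b\to a$, of length $\tilde c(b)-\tilde c(a)$, if $I-a+b\in\mathcal I$.
- There is a *known* arc $a\to b$, of length $0$, if we hold a *witness*, meaning an irredundant $k$-set with support $I-a+b$.

Initially no arc is known. The length of a directed cycle with vertex set $\Gamma$ is $\tilde c(\Gamma\setminus I)-\tilde c(\Gamma\cap I)$. Each round below either finishes the procedure or learns a new arc, so there are at most $n^2$ rounds.

**Case 1.** There is a negative cycle. Find one with the fewest vertices by dynamic programming, and let $\Gamma$ be its vertex set.

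The arcs of each kind contain exactly one perfect matching on $\Gamma$. Suppose instead that one kind has a second matching. Add it to the cycle, together with a second copy of the cycle's arcs of the other kind. In the resulting multigraph all in-degrees and out-degrees are $2$, and the total length is twice that of the cycle. A chord closes a cycle that omits a vertex. Remove this cycle and decompose the rest into cycles. At most one of these passes through all of $\Gamma$. The cycles omitting a vertex thus have negative total length, contradicting minimality.

The unique matching lemma [18, Theorem 39.13] states that an exchange with a unique perfect matching in the exchange graph preserves independence. Hence $I'=I\triangle\Gamma\in\mathcal I$. Also $c(I')\le c(I)-\eta$. It remains to label $I'$.

By uniqueness, the known arcs of the cycle can be ordered as $a_1\to b_1,\dots,a_m\to b_m$ so that no arc $a_i\to b_j$ with $i<j$ is known. Put
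$$I_j=(I\setminus\{a_1,\dots,a_j\})\cup\{b_1,\dots,b_j\}.$$
We construct irredundant $k$-sets with supports $I_0,I_1,\dots,I_m=I'$ in turn, starting from $\mathbf s$.

To obtain $I_j$, restrict the witness of $a_j\to b_j$ to $(I\setminus\{a_1,\dots,a_j\})+b_j$. Complete this from the $k$-set with support $I_{j-1}$. The completion adds all but one of $a_j,b_1,\dots,b_{j-1}$. If it omits $a_j$, the support is $I_j$.

Otherwise $j\ge2$. Restrict the result to $(I\setminus\{a_1,\dots,a_{j-1}\})+b_j$ and complete it from $\mathbf s$. This gives a witness for a new arc $a_i\to b_j$ with $i<j$, and the round ends. If no new arc appears, we obtain a candidate with support $I'$.

**Case 2.** There is no negative cycle. Let $\pi$ be a shortest-path potential, and put $c_1=-\pi$ and $c_2=\tilde c+\pi$. Then $\tilde c=c_1+c_2$, and
$$c_1(a)\le c_1(b)\ \text{ for known arcs }a\to b,\qquad c_2(a)\le c_2(b)\ \text{ for arcs }b\to a .$$
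By the second inequality, $I$ has minimum $c_2$-weight among the $t$-element members of $\mathcal I$.

For each value $\tau$ of $c_1$, apply Lemma 7 to $U_\tau=\{e:c_1(e)\le\tau\}$, obtaining $\mathbf z_\tau$. If $|I\cap U_\tau|<\min\{t,|\mathbf z_\tau|\}$, transfer $\mathbf s$ into $U_\tau$. This gives a witness for an arc $a\to b$ with $c_1(a)>\tau\ge c_1(b)$, which is new. Otherwise, for every $\tau$,
$$|I\cap U_\tau|\ge\min\{t,\psi(\rho(U_\tau))\}\ge\psi(|O\cap U_\tau|). \tag{4}$$

Sort $O$ by increasing $c_1$ and delete every $(\ell+1)$st element. The remaining set $O'\in\mathcal I$ has $t$ elements, and $|O'\cap U_\tau|=\psi(|O\cap U_\tau|)$ for every $\tau$. Hence (4) gives $c_1(I)\le c_1(O')$. Since also $c_2(I)\le c_2(O')$, we conclude that
$$c(I)=\tilde c(I)\le\tilde c(O')\le\mathrm{opt}+t\eta. \qquad ∎$$

**Theorem 2.** *Let $g$ have unit gains, let $\delta$ be an integer with $0\le\delta<T$, and put $\ell=\lfloor T/(\delta+1)\rfloor$. A deterministic algorithm returns $\mathbf s$ with*
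$$\operatorname{supp}(\mathbf s)\in\mathcal I,\qquad c(\mathbf s)\le\mathrm{opt},\qquad g(\mathbf s)\ge T-\delta .$$
*It makes $k^{\ell}n^{O(1)}$ oracle queries if $g$ is monotone, and $k^{2\ell}n^{O(1)}$ queries in general. Its running time obeys the same bounds, up to a polynomial in the input length.*

*Proof.* We have $1\le\ell\le T\le n$. Since $T/(\ell+1)<\delta+1$, we also have $t=\psi(T)\ge T-\delta$. It suffices to find a candidate of cost at most $\mathrm{opt}$.

Frank and Tardos [8] compute in polynomial time an integer vector $\bar c$, with $O(n^3)$-bit entries, such that $c\cdot b$ and $\bar c\cdot b$ have the same sign for all $b\in\{-1,0,1\}^V$. Replacing $c$ by $\bar c$ preserves all comparisons between the costs of subsets. So we may assume that the costs are positive integers of this size.

Add $t$ dummy elements. Each is a coloop of the constraint matroid, has gain $1$ under every label, and costs $c(V)+1$. The optimum is unchanged, and the dummies form an initial candidate $\mathbf s$.

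Start with $\eta=c(\mathbf s)$, and maintain the inequality $c(\mathbf s)\le\mathrm{opt}+2t\eta$. In each phase, apply Lemma 8 until it gives a certificate or has made $t$ improvements. In both cases $c(\mathbf s)\le\mathrm{opt}+t\eta$, so we may halve $\eta$.

After $n^{O(1)}$ phases we have $2t\eta<1$. Integrality then gives $c(\mathbf s)\le\mathrm{opt}$. In particular, $\mathbf s$ contains no dummy. ∎

Taking $\delta=\lfloor\epsilon T\rfloor$ makes $\ell<1/\epsilon$, and we obtain the following.

**Corollary 1.** *Let $0<\epsilon<1$ and $\ell_\epsilon=\lceil1/\epsilon\rceil-1$. For unit gains, $k$SC-M has a deterministic $(1,1-\epsilon)$-bicriteria algorithm. It makes $k^{\ell_\epsilon}n^{O(1)}$ queries for monotone $g$ and $k^{2\ell_\epsilon}n^{O(1)}$ queries in general. In particular, for $k<n$ the ratio $(1,\,1-\log k/\log n)$ is attainable in polynomial time.*

## 4. Unit-cost instances and matroid parity

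The lower bounds need neither varying costs nor a nontrivial matroid. Their instances hide one exceptional solution in each block, following the idea of Lovász [14] and of Jensen and Korte [11].

**Theorem 3.** *Let $0\le\delta<T$ and $\ell=\lfloor T/(\delta+1)\rfloor$. Consider instances with $n=T$, unit costs, the free matroid and a nonnegative utility with unit gains. Suppose a randomized algorithm makes at most $Q$ value queries and, on every such feasible instance, reaches utility $T-\delta$ with probability at least $1/2$.*

1. *For every $k\ge2$, we have $Q+1\ge k^{\ell}/(2\delta+2)$. This holds even if only monotone utilities are considered.*
2. *For $k=2$ and odd $\delta$, we have $Q+1\ge4^{\ell}/(2\delta+2)$.*

*Proof.* Put $d=1$ for the first claim and $d=2$ for the second. Partition $V$ into $(\delta+1)/d$ blocks, each of size at least $d\ell$. Choose a $k$-set $\mathbf w$ with support $V$ uniformly at random. On a block of size $m$, define
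$$\gamma(\mathbf x)=\begin{cases}|\mathbf x|,&\mathbf x\subseteq\mathbf w,\\ \min\{|\mathbf x|,\,m-d\},&\text{otherwise.}\end{cases}$$
Let $g$ be the sum of these functions over the blocks. Then $g(\mathbf w)=T$.

For orthant submodularity it suffices to check that
$$\gamma(\mathbf x+p)+\gamma(\mathbf x+p')\ge\gamma(\mathbf x)+\gamma(\mathbf x+p+p')$$
for pairs $p,p'$ at distinct missed elements. If $|\mathbf x|<m-d$ or $\mathbf x+p+p'\subseteq\mathbf w$, the left side is $2|\mathbf x|+2$, which suffices. Otherwise $d=2$ and $|\mathbf x|=m-2$. Then the right side is $2(m-2)$ and the left side is at least that.

For $d=1$, the function $\gamma$ is monotone. For $d=k=2$, a negative gain occurs only when all other elements of the block are labelled as in $\mathbf w$. The two labels then have gains $1$ and $-1$. Hence $g$ is $k$-submodular with unit gains in both cases.

Say that a $k$-set *hits* a block if its restriction to that block is contained in $\mathbf w$ and has more than $m-d$ pairs. A fixed $k$-set hits some block with probability at most
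$$\frac{\delta+1}{d}\,k^{-(d\ell-d+1)}=(\delta+1)\,k^{-d\ell}.$$
A $k$-set with no hit has a value that does not depend on $\mathbf w$, and this value is at most $T-\delta-1$.

Fix the random bits of the algorithm and count its output as one more query. Until the first hit, its queries follow a fixed sequence. Its success probability is therefore at most $(Q+1)(\delta+1)k^{-d\ell}$. ∎

Take $T=2\ell_\epsilon$ and $\delta=1$. Then $(1-\epsilon)T>T-2$, so reaching $(1-\epsilon)T$ means reaching $T-1$. Thus, whatever cost ratio is allowed, Corollary 1 has the optimal exponent for monotone utilities, and for general utilities when $k=2$.

In *matroid parity*, the ground set of a matroid is partitioned into $n$ two-element sets, called lines. The goal is to find the largest number $\nu$ of lines whose union is independent.

**Corollary 2.** *For $0<\epsilon<1/2$, at least $\nu-\epsilon n$ lines with independent union can be found deterministically in $2^{1/\epsilon}n^{O(1)}$ steps, using an independence oracle.*

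*Proof.* Let $V$ be the set of lines. Let $\operatorname{rk}(X)$ be the rank of the union of the lines in $X$, and put $R=\operatorname{rk}(V)$. For disjoint $X,Y\subseteq V$, define
$$g(X,Y)=\operatorname{rk}(X)-|X|+|Y|-R+\operatorname{rk}(V\setminus Y).$$
The two gains of a missed line $e$ are
$$\operatorname{rk}(X+e)-\operatorname{rk}(X)-1\qquad\text{and}\qquad 1-\operatorname{rk}(V\setminus Y)+\operatorname{rk}((V\setminus Y)-e).$$
Both are at most $1$, and both are nonincreasing in $(X,Y)$. Their sum is nonnegative because $X\subseteq(V\setminus Y)-e$. So $g$ has unit gains, with $k=2$.

Every base $B$ of the matroid satisfies
$$g(X,Y)\ge\sum_{e\in X}(|B\cap e|-1)+\sum_{e\in Y}(1-|B\cap e|).$$
Equality holds for a greedy base that scans $X$ first and $Y$ last.

If $B$ contains $j$ whole lines, it meets $R-2j$ lines in exactly one element. For this $B$, the maximum of the right side over all $(X,Y)$ is therefore $n-R+2j$. Consequently $\max g=n-R+2\nu$.

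Lemma 7 finds $(X,Y)$ whose value is within $\lfloor n/(\ell+1)\rfloor$ of this maximum. Its greedy base contains at least $\nu-\frac12\lfloor n/(\ell+1)\rfloor$ whole lines. Take $\ell=\min\{n,\lceil1/(2\epsilon)\rceil-1\}$. Then the error is at most $\epsilon n$, and $4^\ell\le2^{1/\epsilon}$. ∎

Exact matroid parity needs $\binom{n}{\lfloor n/2\rfloor}$ deterministic queries [11, 14], as explained in [19, Section 3]. Taking $\epsilon=1/(n+1)$ shows that the factor $2^{1/\epsilon}$ is optimal up to polynomial factors.

The scheme of [12] has the smaller error $\epsilon\nu$. When $\nu=\Omega(n)$, Corollary 2 gives that relative guarantee in time $2^{O(1/\epsilon)}n^{O(1)}$, which removes $\epsilon$ from the exponent of $n$.

**Remark.** Corollary 1 does not extend to gains of two unless P = NP. MAX-3SAT has no polynomial-time approximation scheme, unless P = NP, even when each literal occurs exactly twice [2]. The number of clauses satisfied by a partial truth assignment is then a monotone bisubmodular function with singleton values $2$. By trying every threshold, a $(\beta,1-\epsilon)$-bicriteria algorithm would give a $(1-\epsilon)$-approximation, whatever the value of $\beta$.

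## 5. Conclusions

With unit gains, $k$SC-M can be solved at optimal cost while losing an arbitrarily small part of the threshold. For monotone utilities, the price of missing the threshold by at most $\delta$ is $k^{\lfloor T/(\delta+1)\rfloor}$ queries, up to polynomial factors. For bisubmodular utilities, dropping monotonicity doubles the exponent of a $(1,1-\epsilon)$-bicriteria algorithm.

Three questions remain. First, for non-monotone utilities with $k\ge3$, our bounds leave the exponent between $\ell$ and $2\ell$. For $k=2$, we have shown the exponent $2\ell$ to be necessary only when $\delta$ is odd. Second, the polynomial factors are large, and we have not tried to reduce them. Third, Lemma 8 uses the fact that the cost of an element does not depend on its label. We do not know whether the same bounds hold without this assumption.
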